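# Curvature and Consistency of Conjugate Nonparametric Bayes Classification on Manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Dirichlet process mixtures of von Mises-Fisher kernels are easy to fit when the kernel precision has a gamma full conditional. Bhattacharya and Dunson arrange this through a prior that depends on the sample size. We ask whether the resulting classifier and test are consistent, and show that curvature decides the answer. On the circle, the posterior is inconsistent at every smooth positive density outside one explicit family, and the Bayes factor can stay bounded under a fixed alternative. On $S^2$, the posterior adapts to every Hölder smoothness at the minimax rate, up to logarithms. On $S^d$ with $d\ge3$, the error of the predictive class probabilities is $n^{-1/(d+2)+o(1)}$ at every positive Lipschitz density, however smooth. These results follow from a necessary and sufficient condition for consistency on a general compact manifold, together with matching upper and lower rate exponents. Among closed curves and surfaces in Euclidean space, only round spheres satisfy the condition.

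*Key words and phrases.* Bayes factor; Classification; Conjugate prior; Curvature; Dirichlet process mixture; Lower bound; Posterior inconsistency; Spherical data.

## 1. Introduction

Suppose that a label $Y\in\{1,\dots,L\}$, $L\geq2$, is to be predicted from a feature $X$ on a compact manifold. A model for the joint density of $(X,Y)$ gives both an estimate of $p(y,x)=\Pr(Y=y\mid X=x)$ and a test for differences between the classes. Bhattacharya and Dunson [4] develop this approach with a Dirichlet process (DP) mixture of product kernels. On the sphere $S^d$ they use the von Mises-Fisher (vMF) kernel $c^{-1}(\kappa)\exp(\kappa x'\mu)$.

The constant $c(\kappa)$ prevents a standard update of the precision $\kappa$. To cancel it, equation (4.3) of [4] sets

$$
\pi_n(\kappa)\propto c^n(\kappa)\,\kappa^{a+nd/2-1}e^{-\kappa(n+b)},\qquad a,b>0, \tag{1.1}
$$

where $n$ is the sample size. The full conditional of $\kappa$ is then gamma. We call (1.1) the conjugate prior. It is used in all the simulation examples of [4]. Theorem 2.5 of that paper yields weak consistency for it when $d\ge2$, but the results there on strong consistency and on the Bayes factor do not apply.

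What does this convenience cost? The prior (1.1) is a gamma density multiplied by $Z(\kappa)^n$, where $Z(\kappa)$ is the mass on the sphere of a Gaussian kernel normalized as in $\mathbb R^d$. Since $Z(\kappa)\to1$ as $\kappa\to\infty$, the factor may look harmless. However,

$$
Z(\kappa)=1-\frac{d(d-2)}{8\kappa}+O(\kappa^{-2}),
$$

and the correction is raised to the power $n$. We show that it keeps $\kappa$ bounded when $d=1$, costs nothing in the rate exponent when $d=2$, and makes $\kappa$ too large when $d\ge3$. The same construction exists on any compact manifold, and we work in that generality.

Consistency of kernel mixtures on manifolds was established in [3] and [4], and for other circular priors in [5]. Contraction rates are known for Gaussian process priors on manifolds [7] and for Gaussian mixtures near a manifold [1]. For Euclidean location mixtures with fixed priors, [14] and [17] obtain adaptive rates. None of these results gives rates for (1.1) or detects its failure. A different failure, caused by a hyperprior on the DP precision, is described in [15].

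Our upper bound adapts the approximation idea of [14], the moment matching of [10] and the sieve of [17]. The inconsistency argument is in the spirit of [2], and the first curvature correction to the kernel mass is known [18]. Lower bounds on contraction were developed for Gaussian priors in [6]. Ours hold at each fixed density, and they cover the predictive class probabilities as well as posterior draws.

The article is arranged as follows. §2 gives the consistency criterion and the rates, and §3 treats the Bayes factor. §4 specializes to spheres, and §5 to other manifolds. §6 discusses the results. All proofs are in the Appendix (§7).

## 2. Classification under the Conjugate Prior

**2.1. Kernel mixture model.** Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, with dimension $d$, geodesic distance $\rho$ and volume element $dx$. We consider two choices of a function $q$. The *geodesic kernel* has $q=\rho^2/2$. The *chord kernel* has $q(x,\mu)=\|x-\mu\|^2/2$ for an isometric embedding of $M$ in a Euclidean space. Put

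$$
k_\kappa(x,\mu)=\Big(\frac{\kappa}{2\pi}\Big)^{d/2}e^{-\kappa q(x,\mu)},\qquad Z(\mu,\kappa)=\int_M k_\kappa(x,\mu)\,dx .
$$

Let $S_{L-1}$ be the probability simplex. For a probability measure $P$ on $M\times S_{L-1}$ and $\kappa>0$, define

$$
F(x,y;P,\kappa)=\int\nu_yk_\kappa(x,\mu)\,P(d\mu\,d\nu),\qquad |F|=\int Z(\mu,\kappa)\,dP,\qquad f=\frac F{|F|}. \tag{2.1}
$$

Then $f$ is a joint density. Its feature marginal is $g(x)=\sum_yf(x,y)$ and its classification function is $p(y,x)=f(x,y)/g(x)$. Integrals of functions of $(x,y)$ will include the sum over $y$.

Let $\Pi=DP(\alpha P_0)\otimes\mathrm{Gam}(a,b)$ with $P_0=P_{01}\otimes\mathrm{Diri}(\mathbf a)$, where $P_{01}$ has a positive continuous density. We study

$$
\Pi_n(dP\,d\kappa)\ \propto\ \prod_{i=1}^nF(x_i,y_i)\,\Pi(dP\,d\kappa)=\prod_{i=1}^nf(x_i,y_i)\;|F|^n\,\Pi(dP\,d\kappa). \tag{2.2}
$$

This is the posterior under the prior proportional to $|F|^n\Pi$. Given the latent location $\mu_{(i)}$ of each observation, $\kappa$ has the law $\mathrm{Gam}\{a+nd/2,\ b+\sum_iq(x_i,\mu_{(i)})\}$.

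For the chord kernel on $S^d$ we have $Z=(\kappa/2\pi)^{d/2}e^{-\kappa}c(\kappa)$. Hence $f$ is the vMF mixture of [4], and (2.2) is exactly its posterior under (1.1).

Laplace's method (Lemma 7.1) gives an expansion with smooth coefficients, uniform in $\mu$,

$$
Z(\mu,\kappa)\sim1+\sum_{j\ge1}z_j(\mu)\kappa^{-j},\qquad\kappa\to\infty. \tag{2.3}
$$

Let $m$ be the first index with $z_m\not\equiv0$, and set $m=\infty$ if there is none.

**2.2. Consistency.** The data are iid from a density $f_0$, with marginal $g_0$ and classification function $p_0$. Expectation over the data is denoted by $E$. We call $\Pi_n$ *strongly consistent* at $f_0$ if every total variation neighborhood of $f_0$ has posterior probability tending to one a.s. We call it *inconsistent* at $f_0$ if some weak neighborhood of $f_0$ has posterior probability tending to zero exponentially fast a.s.

THEOREM 2.1. *Consider the assumptions*

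**A1:** *$Z(\mu,\kappa)\le1$ for all $\mu$ and $\kappa$,*

**A2:** *$f_0$ is continuous and positive.*

*(a) Under **A1**, $\Pi_n$ is strongly consistent at every $f_0$ satisfying **A2**. (b) If **A1** fails, $\Pi_n$ is inconsistent at some smooth $f_0$ satisfying **A2**.*

The next result shows that the failure need not be rare. We write $C^\beta$ for the Hölder space. For integer $\beta$ this means that the derivatives of order $\beta-1$ are Lipschitz.

THEOREM 2.2. *Assume **A2** and*

**A3:** *$f_0(\cdot,y)\in C^\beta(M)$ for all $y$, where $\beta>0$.*

*Suppose that $m<\beta$ and $\int z_mg_0>0$. Then $\Pi_n(\kappa>R)\to0$ a.s. for some finite $R$. Moreover $\Pi_n$ is inconsistent at $f_0$, unless $f_0$ is itself of the form (2.1).*

**2.3. Rates of convergence.** Let $d_H^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$. As in Corollary 2.4 of [4], we measure the error of the classification function at a label $l$ by

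$$
\Delta_l(f)=\int_M|p(l,x)-p_0(l,x)|\,g_0(x)\,dx .
$$

The proof of that corollary shows that $\Delta_l(f)\le2\|f-f_0\|_1\le4d_H(f,f_0)$. With $s=\min(\beta,m)$, set

$$
\kappa_n=\Big\{\frac n{(\log n)^{1+d/2}}\Big\}^{2/(2s+d)},\qquad\epsilon_n=\kappa_n^{-s/2},\qquad\delta_n=\Big(\frac{\kappa_n^{d/2}}n\Big)^{1/2}=\frac{\epsilon_n}{(\log n)^{(d+2)/4}} .
$$

Both $\epsilon_n$ and $\delta_n$ equal $n^{-s/(2s+d)}$ up to logarithms.

THEOREM 2.3. *Let $d\ge2$. Under **A1-A3** there is a constant $C$ such that, for large $n$,*

$$
E\,\Pi_n\{d_H(f,f_0)>C\epsilon_n\}\le5e^{-n\epsilon_n^2}.
$$

Thus the posterior attains the minimax exponent for every $\beta\le m$, without knowledge of $\beta$. Our main result shows that further smoothness never improves the exponent. Let $\hat f_n$ be the posterior mean of $f$. Its classification function gives the predictive class probabilities of a new subject.

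THEOREM 2.4. *Let $d\ge2$. Assume **A2**, **A3** and*

**A4:** *$Z(\mu,\kappa)<1$ for all $\mu$ and $\kappa$, and $m\le\beta$.*

*Then the following hold for every label $l$.*

*(a) For some $c,C>0$, $\ E\,\Pi_n\{\kappa\notin[c\kappa_n,\,C\kappa_n\log n]\}\le Ce^{-n\epsilon_n^2}$.*

*(b) For every positive sequence $t_n\to0$, $\ E\,\Pi_n\{\Delta_l(f)\le t_n\delta_n\}\to0$.*

*(c) $E\,\Delta_l(\hat f_n)=n^{-m/(2m+d)+o(1)}$.*

*Parts (b) and (c) also hold with $\Delta_l$ replaced by the $L^1$ error of the feature marginal.*

The exponent has a simple explanation. The prior charges about $n\kappa^{-m}$ for the missing kernel mass, while covering $M$ at precision $\kappa$ takes about $\kappa^{d/2}$ clusters. These costs balance near $\kappa_n$. The posterior then has to estimate that many cluster parameters, whether or not $f_0$ requires them.

REMARK 2.1. If the factor $|F|^n$ is deleted from (2.2), the proofs of Theorems 2.1(a) and 2.3 apply without **A1** and with $s=\beta$. On spheres this means using a fixed gamma prior, at the price of one non-conjugate scalar update. The failures described here are therefore due to the conjugate prior and not to the mixture model.

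## 3. Testing under the Conjugate Prior

The test of [4] compares the joint model with the null hypothesis that $X$ and $Y$ are independent. Under the null, $g$ keeps its induced prior and the label probabilities have an independent $\mathrm{Diri}(\mathbf b)$ prior. Let $C_0$ be the probability of the observed label sequence under this Dirichlet mixture. The normalizing constant of $|F|^n\Pi$ is common to both hypotheses, so the Bayes factor in favor of dependence is

$$
BF=\frac{\int\prod_iF(x_i,y_i)\,d\Pi}{C_0\int\prod_i\sum_yF(x_i,y)\,d\Pi}. \tag{3.1}
$$

For a fixed prior with $f_0$ in its Kullback-Leibler (KL) support, Theorem 3.1 of [4] shows that the Bayes factor grows exponentially under dependence. Assumption **A1** preserves this conclusion.

THEOREM 3.1. *Under **A1** and **A2**, $n^{-1}\log BF$ converges a.s. to the mutual information of $X$ and $Y$.*

Theorem 4.3 below shows that without **A1** the Bayes factor need not diverge at all.

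## 4. Application to the unit sphere $S^d$

**4.1. Classification.** In this section we use the vMF kernel and the prior (1.1). The mass $Z$ then depends only on $\kappa$.

PROPOSITION 4.1. *We have $z_1=-d(d-2)/8$. If $d\ge3$, then $Z<1$. If $d=2$, then $Z=1-e^{-2\kappa}$. If $d=1$, then $Z$ has exactly one critical point $\kappa_*$. It is a nondegenerate maximum, with $\kappa_*<1$ and $Z(\kappa_*)>1$.*

Numerically, $\kappa_*\approx0.79$.

THEOREM 4.2. *Assume **A2** and **A3**.*

*(a) Let $d=1$ and $\beta>1$. If $f_0=f(\cdot\,;P,\kappa_*)$ for some $P$, the posterior is strongly consistent at $f_0$. Otherwise it is inconsistent. In particular, it is inconsistent whenever $\max g_0\ge e^2\min g_0$.*

*(b) Let $d=2$. For every $\beta>0$ the posterior contracts at the rate $(n/\log^2n)^{-\beta/(2\beta+2)}$.*

*(c) Let $d\ge3$ and $\beta\ge1$. Theorems 2.3 and 2.4 hold with*

$$
\epsilon_n=n^{-1/(d+2)}(\log n)^{1/2},\qquad\delta_n=n^{-1/(d+2)}(\log n)^{-d/4}.
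$$

*In particular, $E\,\Delta_l(\hat f_n)=n^{-1/(d+2)+o(1)}$.*

For instance, the density in §5.1 of [4] consists of three vMF classes on $S^9$. It is a three-component member of the model, yet the error of the predictive class probabilities is $n^{-1/11+o(1)}$.

**4.2. Testing.** On the circle the test can miss a fixed difference between the groups.

THEOREM 4.3. *Let $d=1$, and let all entries of $\mathbf a$ be at least one. There is a positive real-analytic $f_0$ under which $X$ and $Y$ are dependent but $BF$ is bounded in probability.*

The groups in our example have equal Euclidean means. This is the kind of alternative used in §5.3 of [4] to motivate a test that compares whole distributions.

## 5. Application to other manifolds

**5.1. Chord kernels.** Let $\mathrm{II}$ be the second fundamental form of the embedding and let $H$ be its trace.

PROPOSITION 5.1. *For the chord kernel, $z_1=|\mathrm{II}|^2/4-|H|^2/8$.*

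*(a) If $d\le2$, then **A1** holds if and only if $M$ is a round two-dimensional sphere. On every other closed curve or surface, Theorem 2.2 applies to all positive $f_0\in C^\beta$ with $\beta>1$.*

*(b) We have $Z<1$ and $m=\infty$ for the planar shape spaces $\mathbb{CP}^j$, embedded by $[u]\mapsto uu^*$. The same holds for every regular adjoint orbit of a compact connected semisimple Lie group, with an invariant inner product.*

Part (a) includes the torus of pairs of angles. By part (b), conjugacy costs nothing in the rate exponent for the complex Watson mixtures of [3], in any dimension.

**5.2. Geodesic kernels.** Here only intrinsic curvature matters.

PROPOSITION 5.2. *For the geodesic kernel, $z_1=-\mathrm{Scal}/6$. Hence **A1** fails if the scalar curvature is negative somewhere. If the Ricci curvature is nonnegative, then $Z<1$, and*

$$
m=\begin{cases}1&\text{if }M\text{ is not Ricci-flat},\\2&\text{if }M\text{ is Ricci-flat but not flat},\\\infty&\text{if }M\text{ is flat}.\end{cases}
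$$

Replacing chords by arcs therefore restores consistency on the circle. On $S^2$ the same replacement fixes the error at $n^{-1/4+o(1)}$ for all positive Lipschitz densities.

## 6. Discussion

Two kernels that agree to leading order at high precision can give very different posteriors when both are normalized as in flat space. Excess mass at any location and precision causes inconsistency. A deficit of order $\kappa^{-m}$ limits the usable smoothness to $m$.

These conclusions are asymptotic, and they do not contradict the simulations in [4]. At precision 200 on $S^9$ the deficit is about 0.04, and $n^{2/11}$ reaches that precision only for enormous $n$.

Some questions remain. The bounds in Theorems 2.3 and 2.4(b) differ by a power of $\log n$, and Theorem 2.4(c) identifies only the exponent. We also do not know all the embeddings for which $m=\infty$.

## 7. Appendix

Positive constants $c,C$ may change from line to line and never depend on $n$ or $\kappa$. Both choices of $q$ are symmetric, Lipschitz, comparable to $\rho^2$ and smooth near the diagonal. The Hessian of $q(x,\cdot)$ at $x$ is the metric.

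**7.1. Proof of Theorems 2.1 and 2.2.** We begin with three lemmas. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near zero and with sufficiently small support. Put $\tilde k_\kappa=\chi(q)k_\kappa$ and $T_\kappa\phi(x)=\int\tilde k_\kappa(x,\mu)\phi(\mu)\,d\mu$.

LEMMA 7.1. *(a) The expansion (2.3) holds. For $\kappa\ge1$ and integers $r\ge0$,*

$$
|k_\kappa-\tilde k_\kappa|\le Ce^{-c\kappa},\qquad\|\tilde k_\kappa(\cdot,\mu)\|_{C^r}\le C_r\kappa^{(d+r)/2},\qquad\|(I-T_\kappa)\phi\|_{C^r}\le\frac{C_r}\kappa\|\phi\|_{C^{r+2}} .
$$

*(b) Under **A2** there are measures $P_\kappa$ with $\|f(\cdot\,;P_\kappa,\kappa)-f_0\|_\infty\to0$ as $\kappa\to\infty$, whose $\mu$-marginal densities tend uniformly to $g_0$. Under **A3** the error can be made $O(\kappa^{-\beta/2})$.*

PROOF. (a) The first bound is immediate. The second follows from $|\nabla q|\le C\sqrt q$.

By the Morse lemma with parameters, there is locally in $x$ a smooth family of charts $\psi_x$ with $\psi_x(0)=x$ and $q(x,\psi_x(v))=|v|^2/2$. Their differentials at zero are isometries. Hence $T_\kappa\phi(x)$ is the mean of $j(x,v)\phi(\psi_x(v))$ for $v\sim N(0,\kappa^{-1}I_d)$, where $j$ is smooth and compactly supported in $v$, and $j(x,0)=1$. Expand this function and its $x$-derivatives about $v=0$. The odd terms have mean zero, which gives the third bound. Taking $\phi=1$ and expanding further gives (2.3).

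(b) We take $P_\kappa\propto\sum_y\phi_y(\mu)\,d\mu\,\delta_{e_y}(d\nu)$, where the $e_y$ are the vertices of the simplex. Under **A2**, the choice $\phi_y=f_0(\cdot,y)$ suffices.

Under **A3**, let $h=\kappa^{-1/2}$. Mollifying $f_0(\cdot,y)$ in charts, with a kernel having enough vanishing moments, gives a smooth $u_y$ with

$$
\|u_y-f_0(\cdot,y)\|_\infty\le Ch^\beta,\qquad\|u_y\|_{C^r}\le C_rh^{-(r-\beta)_+}.
$$

By (a), $\|(I-T_\kappa)^ju_y\|_\infty\le Ch^{\min(2j,\beta)}$. Choose an integer $J\ge\beta/2$ and set $\phi_y=\sum_{j=0}^{J-1}(I-T_\kappa)^ju_y$. Then $\phi_y\to f_0(\cdot,y)$ uniformly, so $\phi_y$ is eventually positive. Also

$$
T_\kappa\phi_y=u_y-(I-T_\kappa)^Ju_y=f_0(\cdot,y)+O(h^\beta).
$$

Removing the cutoff and normalizing preserve this error bound. $\square$

Write $w_1,w_2,\dots$ for the stick-breaking weights of $P$. The next lemma uses the sieve of [17].

LEMMA 7.2. *Fix $\gamma\in(0,1/2)$ and $A\ge1$. There are constants $C_1,C_2$ with the following property. For any sequence $r_n\in[n^{-\gamma},1]$, put*

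$$
H_n=\lceil C_1nr_n^2/\log n\rceil,\qquad\mathcal S_n=\Big\{\kappa\le n^2,\ \sum_{j>H_n}w_j\le n^{-d-2}\Big\}.
$$

*Then for large $n$, with probability at least $1-3e^{-nr_n^2}$,*

$$
\int_{\mathcal S_n^c\,\cup\,\{d_H(f,f_0)>C_2r_n\}}\prod_i\frac f{f_0}(x_i,y_i)\,d\Pi\le e^{-Anr_n^2}.
$$

PROOF. The variable $-\log\sum_{j>H_n}w_j$ is $\mathrm{Gam}(H_n,\alpha)$. Since $H_n\ge n^{1-2\gamma}/\log n$, for large $C_1$ we have

$$
\Pi(\mathcal S_n^c)\le e^{-bn^2/2}+\frac{\{\alpha(d+2)\log n\}^{H_n}}{H_n!}\le e^{-(A+1)nr_n^2}.
$$

On $\mathcal S_n$, $f$ is the normalization of $\int\nu_ye^{-\kappa q}\,dP$, whose integral is at least $cn^{-d}$. Drop the atoms beyond $H_n$, and round $\kappa$ and the remaining weights and atoms to grids of mesh $n^{-d-5}$. This changes $f$ by at most $Cn^{-2}$ in $L^1$. So these densities are covered by $\exp(CH_n\log n)$ Hellinger balls of radius $C/n$.

If $d_H(f_1,f_0)\ge r$, there is a test of $f_0$ against the ball of radius $r/2$ about $f_1$ with both errors at most $e^{-cnr^2}$ ([9], §7). Take the maximum of such tests over the balls that meet $\{d_H>C_2r_n\}$. For large $C_2$, both errors of the resulting test are at most $e^{-(A+1)nr_n^2}$. The integral in the statement, restricted to the acceptance region, therefore has expectation at most $2e^{-(A+1)nr_n^2}$. Markov's inequality completes the proof. $\square$

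Let $Z^*=\sup Z$, which is finite and at least one. Define

$$
D_n=\int\prod_i\frac F{f_0}(x_i,y_i)\,d\Pi,\qquad V=\sup_{P,\kappa}\{\log|F|-KL(f_0;f)\}.
$$

By Fubini's theorem, every measurable set $\mathcal A$ of parameters satisfies

$$
E\{D_n\Pi_n(\mathcal A)\}\le\sup_{\mathcal A}|F|^n. \tag{7.1}
$$

LEMMA 7.3. *Assume **A2**.*

*(a) We have $0\le V\le\log Z^*$ and $\liminf n^{-1}\log D_n\ge V$ a.s.*

*(b) If $V=\log Z^*$, then $\Pi_n$ is strongly consistent at $f_0$.*

*(c) If $V>0$, then $\Pi_n(\kappa>R)\to0$ a.s. for some $R$. If in addition $\log|F|<V$ whenever $f=f_0$, then $\Pi_n$ is inconsistent at $f_0$.*

PROOF. (a) The bounds on $V$ follow from Lemma 7.1(b) and $KL\ge0$. The map $(P,\kappa)\mapsto F$ is continuous into the uniform norm when $P$ has the weak topology, and $\Pi$ has full support. So for $v<V$ there is a set of positive prior probability on which $\log F$ is uniformly bounded and $\int f_0\log(F/f_0)>v$. Restrict $D_n$ to this set, and apply Jensen's inequality and the strong law.

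(b) Apply Lemma 7.2 with $A=1$ and a constant sequence $r_n=r$. Almost surely, for large $n$,

$$
D_n\Pi_n(d_H>C_2r)\le(Z^*)^ne^{-nr^2},\qquad D_n\ge(Z^*)^ne^{-nr^2/2}.
$$

Since $r$ is arbitrary, the claim follows.

(c) By (a), (7.1) and the Borel-Cantelli lemma, $\Pi_n(\mathcal A)\to0$ exponentially a.s. whenever $\sup_{\mathcal A}\log|F|<V$. Choose $R$ with $Z\le e^{V/2}$ for $\kappa>R$. This proves the first claim.

The pair $(f,|F|)$ extends continuously to the compact set of all $(P,\kappa)$ with $0\le\kappa\le R$, with $|F|=0$ at $\kappa=0$. By compactness, there is $v\in(V/2,V)$ such that $\log|F|<v$ whenever $f=f_0$. The set $\{\log|F|\ge v\}$ is compact, so the corresponding densities form a weakly compact set that omits $f_0$. Its complement is the required neighborhood. $\square$

PROOF OF THEOREM 2.1. Under **A1** we have $V=\log Z^*=0$, and Lemma 7.3(b) applies.

If **A1** fails, then $Z^*>1$ is attained at some $(\mu_1,\kappa_1)$. Put $f_1(x,y)=k_{\kappa_1}(x,\mu_1)/(LZ^*)$. Choose $R$ with $Z\le\sqrt{Z^*}$ for $\kappa>R$. The densities (2.1) with $\kappa\le R$ share a Lipschitz constant. Take a smooth positive density $f_0$ that violates this constant and is uniformly so close to $f_1$ that $KL(f_0;f_1)<\frac12\log Z^*$. Then $V>\frac12\log Z^*$, while $f=f_0$ forces $\kappa>R$. Lemma 7.3(c) applies. $\square$

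PROOF OF THEOREM 2.2. At the parameters $(P_\kappa,\kappa)$ of Lemma 7.1(b),

$$
\log|F|-KL(f_0;f)=\kappa^{-m}\Big\{\int z_mg_0+o(1)\Big\}-O(\kappa^{-\beta}).
$$

This is positive for large $\kappa$. So $V>0$, and Lemma 7.3(c) applies. $\square$

**7.2. Proof of Theorem 2.3.** We first bound the prior mass near any given mixture.

LEMMA 7.4. *Fix $B>0$. For all large $\kappa$ and every $P$, a draw $P'\sim DP(\alpha P_0)$ satisfies*

$$
\Pr\{\|F(\cdot\,;P',\kappa)-F(\cdot\,;P,\kappa)\|_\infty\le\kappa^{-B}\}\ge\exp\{-C\kappa^{d/2}(\log\kappa)^{1+d/2}\}.
$$

PROOF. Put $\eta=\kappa^{-B-d-2}$ and $r=(\log\kappa/\kappa)^{1/2}$. Partition $M$ into $O(r^{-d})$ cells of diameter at most $r$, each inside a chart of a fixed finite atlas.

We claim that on each cell, and for each $x$, the function $e^{-\kappa q(x,\cdot)}$ is within $C\eta$ of a polynomial of degree $O(\log\kappa)$. If $x$ is farther from the cell than a large multiple of $r$, use the zero polynomial. Otherwise $0\le\kappa q\le C\log\kappa$ on the cell. A Taylor polynomial $Q$ of $\kappa q(x,\cdot)$ of large fixed degree $j$ has error at most $C\kappa r^{j+1}\le\eta$. The first $D$ terms of the power series of $e^{-Q}$ have error at most $e(C\log\kappa)^D/D!$. This is below $\eta$ when $D$ is a large multiple of $\log\kappa$, which proves the claim.

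On each set $\text{cell}\times S_{L-1}$, Carathéodory's theorem lets us replace $P$ by $O\{(\log\kappa)^d\}$ atoms while preserving the integral of each $\nu_y$ times each such polynomial. The resulting probability measure $P''$ has $N\le C(\kappa\log\kappa)^{d/2}$ atoms. The replacement changes $F$ by at most $C\kappa^{d/2}\eta$.

Next partition $M\times S_{L-1}$ into the Voronoi cells of a maximal $\eta$-separated set. Each has $P_0$-mass between $\eta^C$ and $1/\alpha$. Keep the cells charged by $P''$ and merge the others into one set. This gives at most $N+1$ sets $O_j$.

Write $P'$ as a normalized gamma process $\Gamma$. The variables $\Gamma(O_j)\sim\mathrm{Gam}\{\alpha P_0(O_j),1\}$ are independent, and each event

$$
0\le\Gamma(O_j)-P''(O_j)\le\eta/(N+1)
$$

has probability at least $\kappa^{-C}$. On their intersection, $\sum_j|P'(O_j)-P''(O_j)|\le2\eta$. The mixtures under $P'$ and $P''$ then differ by at most $C\kappa^{d/2+1}\eta$, by the Lipschitz bound on $\nu_yk_\kappa$. $\square$

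PROOF OF THEOREM 2.3. Let

$$
\mathcal B_n=\{\kappa_n\le\kappa\le\kappa_n+1,\ \|f-f_0\|_\infty\le C\epsilon_n\}.
$$

Since $d\ge2$, we have $n\epsilon_n^2=\kappa_n^{d/2}(\log n)^{1+d/2}\ge\kappa_n$. Lemmas 7.1(b) and 7.4 therefore give $\Pi(\mathcal B_n)\ge e^{-Cn\epsilon_n^2}$. On $\mathcal B_n$,

$$
|\log(f/f_0)|\le C\epsilon_n,\qquad KL(f_0;f)\le C\epsilon_n^2,\qquad|F|\ge1-C\epsilon_n^2,
$$

where the last bound uses $s\le m$. Restrict $D_n$ to $\mathcal B_n$ and apply Jensen's inequality. The resulting sum has iid terms of size $O(\epsilon_n)$ and mean at least $-C\epsilon_n^2$. By Hoeffding's inequality, for some $A_0>0$,

$$
\Pr(D_n\le e^{-A_0n\epsilon_n^2})\le e^{-n\epsilon_n^2}. \tag{7.2}
$$

Since $|F|\le1$, Lemma 7.2 with $r_n=\epsilon_n$ and $A=A_0+1$ now gives

$$
E\,\Pi_n\big(\mathcal S_n^c\cup\{d_H>C_2\epsilon_n\}\big)\le5e^{-n\epsilon_n^2}. \tag{7.3}
$$

This proves the theorem. $\square$

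**7.3. Proof of Theorem 2.4.** Here $s=m$, so $\epsilon_n^2=\kappa_n^{-m}$.

PROOF OF PART (a). By (7.3) we may restrict attention to $\mathcal S_n\cap\{d_H\le C_2\epsilon_n\}$. Assumption **A4** gives $z_m\le0$, so $\Omega=-\int z_mg_0>0$.

As $\kappa\to\infty$, we have $\int z_m\,dP-\int z_mg\to0$ uniformly in $P$. Hence, for a large fixed $R$ and all large $n$, (2.3) gives

$$
|F|\le1-\tfrac12\Omega\kappa^{-m}\qquad(\kappa\ge R).
$$

For $\kappa\le R$, **A4** and compactness give $|F|\le1-c$. So if $\kappa$ is below a sufficiently small multiple of $\kappa_n$, then $|F|\le1-(A_0+1)\epsilon_n^2$. By (7.1) and (7.2), these parameters have expected posterior probability at most $2e^{-n\epsilon_n^2}$.

For the remaining parameters, consider the balls of radius $C\kappa^{-1/2}$ about the first $H_n$ atoms. For large $C$ their union has $g$-mass at least $1/2$, and hence $g_0$-mass at least $1/4$. Therefore $\kappa^{d/2}\le CH_n\le C(\kappa_n\log n)^{d/2}$. $\square$

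To treat both losses together, let $\omega(x,y)$ be either $I(y=l)-p_0(l,x)$ or the constant $1$. In both cases $c\le|\omega|\le1$. Define

$$
U_f(x)=\sum_y\omega(x,y)\{f(x,y)-f_0(x,y)\}.
$$

The second choice gives $U_f=g-g_0$. The first gives $U_f=g\,\{p(l,\cdot)-p_0(l,\cdot)\}$. Since $g\le2g_0+2(\sqrt g-\sqrt{g_0})^2$, the first choice satisfies

$$
\|U_f\|_1\le2\Delta_l(f)+2d_H^2(f,f_0) \tag{7.4}
$$

for every density $f$. The next lemma shows that the posterior of $U_f(x)$ is spread over at least the scale $\delta_n$.

LEMMA 7.5. *For every positive sequence $t_n\to0$,*

$$
E\int_M\sup_{|u|\le1}\Pi_n\{|U_f(x)-u|\le t_n\delta_n\}\,dx\to0.
$$

PROOF. We may assume $t=t_n\ge1/\log n$. Augment (2.2) with the latent partition of the sample. Let cluster $j$ have location $\mu_j$, size $n_j$ and label counts $n_{jy}$. Let $\mathcal G$ be generated by the data, the partition, these locations and $\kappa$. Given $\mathcal G$, the measure $P$ is the normalization of

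$$
\Gamma=\Gamma_0+\sum_jG_j\delta_{(\mu_j,\nu_j)}.
$$

Here $\Gamma_0$ is a gamma process with base $\alpha P_0$, $G_j\sim\mathrm{Gam}(n_j,1)$ and $\nu_j\sim\mathrm{Diri}\{(a_y+n_{jy})_y\}$, all independent.

By the beta-gamma identities, $(G_j\nu_{jy})_y$ has the law of $\zeta_j(\gamma_{jy})_y$, with independent

$$
\zeta_j\sim\mathrm{Beta}\Big(n_j,\sum_ya_y\Big),\qquad\gamma_{jy}\sim\mathrm{Gam}(a_y+n_{jy},1).
$$

Split $\gamma_{jy}$ into a $\mathrm{Gam}(a_y,1)$ variable and one standard exponential $E_i$ for each observation counted by $n_{jy}$. Write $(i)$ for the cluster of observation $i$ and $k_i=k_\kappa(\cdot,\mu_{(i)})$. Then $f=F_\Gamma/|F_\Gamma|$, where

$$
F_\Gamma(x,y)=\sum_iE_i\,\zeta_{(i)}I(y_i=y)k_i(x)+R(x,y),
$$

and the $E_i$ are independent of $(\zeta,R)$. It follows that

$$
|F_\Gamma|\{U_f(x)-u\}=\sum_iE_i\,\zeta_{(i)}\{\omega(x,y_i)k_i(x)-u'Z(\mu_{(i)},\kappa)\}+R', \tag{7.5}
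$$

where $u'=u+\sum_y\omega(x,y)f_0(x,y)$ is bounded and $R'$ does not involve the $E_i$.

Let $\mathcal I(x)=\{i:k_i(x)\ge t\kappa^{d/2}\}$. Call $x$ *good* if $\kappa$ is in the range of part (a) and

$$
n^{-1}\sum_{i\in\mathcal I(x)}k_i(x)\ge\tfrac12\min g_0.
$$

At a good point, for large $n$ and $i\in\mathcal I(x)$, the coefficient of $E_i$ in (7.5) has absolute value at least $c\zeta_{(i)}k_i(x)$. So the variance of (7.5), given $\mathcal G$, $\zeta$ and $R$, is at least

$$
ct\kappa^{d/2}\sum_{i\in\mathcal I(x)}\zeta_{(i)}^2k_i(x)\ge ctn^2\delta_n^2\,\bar\zeta,
$$

where $\bar\zeta$ is an average of the $\zeta_{(i)}^2$ with $\mathcal G$-measurable weights.

A linear combination of independent exponentials is log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation ([16], Lemma 5.5). Also, $|F_\Gamma|$ is at most the total mass of $\Gamma$, which is $\mathrm{Gam}(n+\alpha,1)$ and exceeds $2n$ with probability $o(1)$. Thus, uniformly over good $x$ and $|u|\le1$,

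$$
\Pr\{|U_f(x)-u|\le t\delta_n\mid\mathcal G\}\le E[\min\{1,C(t/\bar\zeta)^{1/2}\}\mid\mathcal G]+o(1)\le Ct^{1/4}+o(1).
$$

The last step uses $\min(1,v)\le\sqrt v$, Jensen's inequality for $\bar\zeta^{-1/4}$, and the fact that $\zeta_j^{-1/2}$ has mean bounded uniformly over $n_j\ge1$.

It remains to show that the expected volume of the points that are not good tends to zero. Put $\bar g=n^{-1}\sum_ik_i$. The conditional mean of $\sum_yF(\cdot,y;P,\kappa)$ given $\mathcal G$ is within $2\alpha/n$ of $\bar g$ in $L^1$. By Jensen's inequality, (7.3) and part (a),

$$
E\|\bar g-g_0\|_1\le E\int\{\|f-f_0\|_1+1-|F|\}\,d\Pi_n+2\alpha/n\to0.
$$

Finally,

$$
\int k_i\,I(k_i<t\kappa^{d/2})\le(t\kappa^{d/2})^{1/2}\int k_i^{1/2}\le C\sqrt t .
$$

So $n^{-1}\sum_{i\in\mathcal I(x)}k_i(x)$ also tends to $g_0$ in expected $L^1$ distance, as required. $\square$

PROOF OF PART (b). If $\|U_f\|_1\le t_n\delta_n$, then $|U_f|\le2t_n\delta_n/\mathrm{vol}(M)$ on at least half the volume of $M$. By Lemma 7.5 and Fubini's theorem, the expected posterior probability of this event tends to zero. For $\Delta_l$, combine this with (7.4), (7.3) and $\epsilon_n^2=o(\delta_n)$. $\square$

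PROOF OF PART (c). The upper bound follows from (7.3) and convexity of the $L^1$ norm. The lower bound does not follow from part (b), because averaging could cancel the errors of posterior draws. We show that posterior spread forces the posterior mean to be correlated with the sampling noise. The quantity $Q$ below is analogous to a covariance penalty [8].

*Step 1: a reproducing kernel.* Fix a small $\eta>0$ and an integer $J\ge3/\eta$. Put $\kappa'=\kappa_nn^\eta$ and $\Psi=I-(I-T_{\kappa'})^J$. This is an integral operator with a symmetric kernel $\sigma$ satisfying

$$
|\sigma|\le C\kappa'^{\,d/2},\qquad\int|\sigma(x,x')|\,dx\le C .
$$

For $\kappa$ in the range of part (a), Lemma 7.1(a) gives

$$
\|(I-\Psi)f(\cdot,y)\|_1\le C\kappa^{d/2}(\kappa/\kappa')^J+Ce^{-c\kappa}\le1/n. \tag{7.6}
$$

For all other $\kappa$ the left side is bounded by a constant.

Write $\mathsf z=(x',y')$ for a generic observation and $\mathsf z_i=(x_i,y_i)$. Let $\xi_x(\mathsf z)$ be $\sigma(x,x')\omega(x,y')$ minus its mean under $f_0$. Let $\tilde U_f$ be $U_f$ clipped to $[-\lambda_n,\lambda_n]$, where $\lambda_n=\epsilon_n^{1/2}$. Define

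$$
\bar U=\int\tilde U_f\,d\Pi_n,\qquad W(x)=\frac1n\sum_i\xi_x(\mathsf z_i),\qquad Q=E\int_M\bar U(x)W(x)\,dx .
$$

Both the size and the variance of $\xi_x$ are at most $C\kappa'^{\,d/2}$, which is $o(n/\log n)$ for small $\eta$. Bernstein's inequality gives $\Pr\{|W(x)|>\tau_n\}\le n^{-2}$, with $\tau_n=C\delta_nn^{d\eta/4}\sqrt{\log n}$. Hence

$$
Q\le\tau_nE\|\bar U\|_1+C/n. \tag{7.7}
$$

*Step 2: deleting one observation.* Let $\Pi^*\propto|F|\,\Pi_{n-1}$, with expectation $E^*$ and mean density $f^*=E^*f$. We have $|F|\le1$ always, and $|F|\ge1/2$ in the range of part (a). So $\Pi^*\le4\Pi_{n-1}$ outside an event whose probability is smaller than any power of $n$. Consequently Lemma 7.5 holds for $\Pi^*$, we have $EE^*d_H^2(f,f_0)\le C\epsilon_n^2$, and the left side of (7.6) has $EE^*$-mean $O(1/n)$.

Since $\Pi_n\propto f(\mathsf z_n)\,\Pi^*$,

$$
\bar U(x)=E^*\tilde U_f(x)+\frac{\mathrm{Cov}^*\{\tilde U_f(x),f(\mathsf z_n)\}}{f^*(\mathsf z_n)} .
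$$

By exchangeability, $W(x)$ may be replaced by $\xi_x(\mathsf z_n)$ in $Q$. This variable is centered and independent of $\Pi^*$. Therefore

$$
Q=E\iint\mathrm{Cov}^*\{\tilde U_f(x),f(\mathsf z)\}\,\xi_x(\mathsf z)\Big\{1+\frac{f_0-f^*}{f^*}(\mathsf z)\Big\}\,d\mathsf z\,dx=Q_1+Q_2,
$$

where $Q_1$ and $Q_2$ correspond to the two terms in the last braces.

*Step 3: the error term.* Put $e=E^*(\sqrt f-\sqrt{f_0})^2$, a function of $\mathsf z$. Then

$$
|f^*-f_0|\le E^*|f-f_0|\le e+2\sqrt{f_0e},\qquad E^*|f-f^*|\le2\min\{f^*,E^*|f-f_0|\}.
$$

If $e\le f_0/25$, then $E^*|f-f_0|\le2.2\sqrt{f_0e}$ and $f^*\ge f_0/2$. Otherwise $|f^*-f_0|\le11e$. In both cases

$$
\frac{|f^*-f_0|\,E^*|f-f^*|}{f^*}\le22e .
$$

The covariance in $Q_2$ is at most $\lambda_nE^*|f-f^*|(\mathsf z)$ in absolute value, and $\int|\xi_x(\mathsf z)|\,dx\le C$. Hence $|Q_2|\le C\lambda_n\epsilon_n^2$.

*Step 4: the main term.* Integrating over $\mathsf z$ and using (7.6),

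$$
Q_1=E\int\mathrm{Cov}^*\{\tilde U_f(x),U_f(x)\}\,dx+O(1/n).
$$

For independent draws $f,f'$ from $\Pi^*$, this covariance is half the mean of $(\tilde U_f-\tilde U_{f'})(U_f-U_{f'})$. The product is nonnegative. It is at least $(\delta_n/\log n)^2$ when

$$
|U_f(x)|\le\lambda_n,\qquad|U_{f'}(x)|\le\lambda_n,\qquad|U_f(x)-U_{f'}(x)|>\delta_n/\log n .
$$

Averaged over $x$ and the data, the probability of these conditions tends to one. For the first two this follows from $EE^*\|U_f\|_1\le C\epsilon_n=o(\lambda_n)$. For the third it follows from Lemma 7.5 with $u=U_{f'}(x)$. Since $1/n$ and $\lambda_n\epsilon_n^2$ are smaller than $\delta_n^2$ by a power of $n$, we obtain $Q\ge c(\delta_n/\log n)^2$. By (7.7),

$$
E\|\bar U\|_1\ge c\,\delta_nn^{-d\eta/4}(\log n)^{-5/2}. \tag{7.8}
$$

*Step 5: removing the clipping.* With $e_f(x)=\sum_y(\sqrt f-\sqrt{f_0})^2(x,y)$, we have $|U_f|\le C(e_f+\sqrt{e_f})$. So $|U_f|>\lambda_n$ implies $|U_f|\le Ce_f/\lambda_n$. Since $U_f$ is affine in $f$,

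$$
E\|U_{\hat f_n}-\bar U\|_1\le C\epsilon_n^2/\lambda_n=C\epsilon_n^{3/2}.
$$

By convexity, $E\,d_H^2(\hat f_n,f_0)\le C\epsilon_n^2$. For small $\eta$, both bounds are negligible compared with (7.8). Apply (7.4) to $\hat f_n$ and let $\eta$ decrease to zero. $\square$

**7.4. Proof of Theorem 3.1.** By Lemma 7.3(a), $\liminf n^{-1}\log D_n\ge0$ a.s. Under **A1** we have $ED_n\le1$, so $n^{-1}\log D_n\to0$ a.s. The same argument applies to the corresponding ratio $D_n^X$ for the features alone. Now

$$
BF=\frac{D_n}{D_n^X}\cdot\frac{\prod_ip_0(y_i,x_i)}{C_0}.
$$

By Stirling's formula, $-n^{-1}\log C_0$ tends a.s. to the entropy of $Y$. The strong law for $\log p_0(y_i,x_i)$ completes the proof. $\square$

**7.5. Proof of Proposition 4.1 and Theorem 4.2.** The substitution $u=\kappa(1-x'\mu)$ gives

$$
Z(\kappa)=\frac1{\Gamma(d/2)}\int_0^{2\kappa}u^{d/2-1}e^{-u}\Big(1-\frac u{2\kappa}\Big)^{d/2-1}du .
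$$

This yields $z_1$ and the claims for $d\ge2$.

For $d=1$ we have $Z=\sqrt{2\pi\kappa}\,e^{-\kappa}I_0(\kappa)$, and Bessel's equation becomes $Z''+2Z'=-Z/(4\kappa^2)$. So every critical point is a nondegenerate maximum, and there is at most one. Since $Z(0)=0$ and $Z$ tends to one from above, there is exactly one, and $Z(\kappa_*)>1$. Finally, $Z'(1)/Z(1)=I_1(1)/I_0(1)-1/2<0$ by comparison of the power series. Thus $\kappa_*<1$, which proves the proposition.

Parts (b) and (c) of Theorem 4.2 now follow from Theorems 2.3 and 2.4. For part (a), if $f_0=f(\cdot\,;P,\kappa_*)$, then $V=\log Z^*$ and Lemma 7.3(b) applies.

Otherwise, the proof of Theorem 2.2 gives $V>0$. Suppose $f_0=f(\cdot\,;P,\kappa_0)$, so that $\kappa_0\ne\kappa_*$. The function $\log Z(\kappa)-KL\{f_0;f(\cdot\,;P,\kappa)\}$ has derivative $Z'(\kappa_0)/Z(\kappa_0)\ne0$ at $\kappa_0$. Hence $\log Z(\kappa_0)<V$, and Lemma 7.3(c) gives inconsistency. The last assertion holds because any mixture with precision $\kappa_*$ has $\max g/\min g\le e^{2\kappa_*}<e^2$. $\square$

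**7.6. Proof of Theorem 4.3.** Use angles $x,\mu\in(-\pi,\pi]$, and write $\Phi_u(\mu,\kappa)=\int u(x)k_\kappa(x,\mu)\,dx$. For $u=1+t\cos x$,

$$
\Phi_u(\mu,\kappa)=Z(\kappa)\Big\{1+t\frac{I_1(\kappa)}{I_0(\kappa)}\cos\mu\Big\}.
$$

Fix a small $t>0$. By Proposition 4.1, $\Phi_u$ has a unique global maximum, with value $\Phi^*$, at a point $(0,\kappa_1)$. The Hessian there is negative definite, and $\Phi_u$ stays bounded away from $\Phi^*$ as $\kappa\to0$ or $\infty$.

Let $\psi\ne0$ lie in the span of $1,\cos x,\cos2x$ and be orthogonal to $1$ and $\cos x$ under the weight $k_{\kappa_1}(x,0)$. By symmetry it is also orthogonal to $\sin x$. So the bounded smooth function $\Phi_\psi$ vanishes, together with its gradient, at $(0,\kappa_1)$. For small distinct numbers $\theta_y$, set

$$
g_y(x)=\{u(x)+\theta_y\psi(x)\}\,k_{\kappa_1}(x,0)/\Phi^*,\qquad f_0(x,y)=g_y(x)/L .
$$

The $g_y$ are distinct positive analytic densities. For all $y,\mu,\kappa$ they satisfy

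$$
\int g_y(x)\frac{k_\kappa(x,\mu)}{k_{\kappa_1}(x,0)}\,dx=\frac{\Phi_u+\theta_y\Phi_\psi}{\Phi^*}\le\exp\big[-c\mu^2-c\min\{(\kappa-\kappa_1)^2,1\}\big]. \tag{7.9}
$$

For a partition $\mathcal C$ of the sample, let $\mathrm{pr}(\mathcal C)$ be its probability under the DP. Let $C_{\mathcal C}$ be the probability of the observed labels when each block has its own $\mathrm{Diri}(\mathbf a)$ vector. Define

$$
\Lambda_{\mathcal C}=\int\prod_{B\in\mathcal C}\Big\{\int\prod_{i\in B}\frac{k_\kappa(x_i,\mu)}{k_{\kappa_1}(x_i,0)}P_{01}(d\mu)\Big\}\,\mathrm{Gam}(d\kappa;a,b).
$$

Then (3.1) becomes

$$
BF=\frac{\sum_{\mathcal C}\mathrm{pr}(\mathcal C)\,\Lambda_{\mathcal C}\,C_{\mathcal C}/C_0}{\sum_{\mathcal C}\mathrm{pr}(\mathcal C)\,\Lambda_{\mathcal C}}. \tag{7.10}
$$

In the denominator, keep only the one-block partition, which has probability at least $cn^{-\alpha}$. Restrict $(\mu,\kappa)$ to the square of side $n^{-1/2}$ centered at $(0,\kappa_1)$. There the prior density is bounded below, and the log integrand equals an odd linear function of the displacement plus a uniformly bounded remainder. By Jensen's inequality, the denominator is at least $cn^{-\alpha-1}$ for every sample.

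For the numerator, suppose $\mathcal C$ has $J$ blocks, of sizes $n_1,\dots,n_J$. By (7.9),

$$
E(\Lambda_{\mathcal C}\mid y_1,\dots,y_n)\le Cn^{-1/2}\prod_{j=1}^J\big(Cn_j^{-1/2}\big).
$$

Let $N$ be the vector of label counts. We work on the event $\min_yN_y\ge n/(2L)$, whose probability tends to one. Given $N$, the labels are uniformly arranged. So $E(C_{\mathcal C}/C_0\mid N)$ is the ratio of the probabilities of $N$ under the two label models.

Under the null model this probability is at least $cn^{1-L}$. Under the partition model it is at most $C(n/J)^{1-L}$. To see this, condition on the labels outside a largest block, and use the boundedness of the $\mathrm{Diri}(\mathbf a)$ density. The ratio is therefore at most $CJ^{L-1}$.

By the Ewens sampling formula, the numerator of (7.10) has conditional mean at most

$$
Cn^{-1/2}\,n^{1-\alpha}\sum_{J\ge1}\frac{C^JJ^{L-1}}{J!}\sum_{n_1+\dots+n_J=n}\ \prod_jn_j^{-3/2}.
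$$

Some $n_j$ is at least $n/J$, and $\sum_kk^{-3/2}<\infty$. So the inner sum is at most $J(J/n)^{3/2}C^J$, and the display is at most $Cn^{-\alpha-1}$. Thus $E(BF\mid N)\le C$ on our event, which proves the theorem. $\square$

**7.7. Proof of Propositions 5.1 and 5.2.** In normal coordinates $v$ at $\mu$, the volume element is $1-\mathrm{Ric}(v,v)/6+O(|v|^3)$. The geodesic kernel has $2q=|v|^2$, so $z_1=-\mathrm{Scal}/6$. The chord kernel has $2q=|v|^2-|\mathrm{II}(v,v)|^2/12+O(|v|^5)$. Taking Gaussian moments and using the Gauss equation $\mathrm{Scal}=|H|^2-|\mathrm{II}|^2$ gives

$$
z_1=\frac{|H|^2+2|\mathrm{II}|^2}{24}-\frac{\mathrm{Scal}}6=\frac{|\mathrm{II}|^2}4-\frac{|H|^2}8 .
$$

For a closed curve this is $|\mathrm{II}|^2/8$, which is not identically zero. For a surface it is one quarter of the squared norm of the trace-free part of $\mathrm{II}$. This vanishes identically only when the surface is totally umbilical, and a closed totally umbilical surface is a round sphere. A sphere of radius $r$ has $Z=1-e^{-2\kappa r^2}$. This proves Proposition 5.1(a).

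On $\mathbb{CP}^j$, with unit representatives $u$ and $\mu$, we have $q=1-|u^*\mu|^2$. Under the uniform distribution this is $\mathrm{Beta}(j,1)$. Hence $Z=\Pr\{\mathrm{Gam}(j,1)\le\kappa\}$, the constant factor being fixed by $Z\to1$.

For a regular adjoint orbit, take $\mu$ in a Cartan subalgebra with Weyl group $\mathcal W$. Harish-Chandra's formula [13] states that $\int_Me^{\kappa\langle x,\mu\rangle}dx$ is a constant multiple of $\kappa^{-d/2}\sum_{w\in\mathcal W}\det(w)e^{\kappa\langle w\mu,\mu\rangle}$. Since $Z\to1$,

$$
Z=\sum_{w\in\mathcal W}\det(w)\,e^{-\kappa\|w\mu-\mu\|^2/2}.
$$

By the reflection principle [11], this is the probability that a Brownian bridge of duration $1/\kappa$ from $\mu$ to itself stays in its Weyl chamber. In both examples, $Z<1$ and $1-Z$ decays exponentially. This proves Proposition 5.1(b).

For the geodesic kernel, write $B(\mu,r)$ for a geodesic ball. Then

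$$
Z(\mu,\kappa)=\Big(\frac\kappa{2\pi}\Big)^{d/2}\int_0^\infty\kappa re^{-\kappa r^2/2}\,\mathrm{vol}\,B(\mu,r)\,dr .
$$

If $\mathrm{Ric}\ge0$, Bishop's inequality bounds the volume by its Euclidean value, and by compactness the bound is strict for large $r$. So $Z<1$. In this case $\mathrm{Scal}\equiv0$ holds exactly when $M$ is Ricci-flat. On a Ricci-flat manifold with curvature tensor $\mathrm{Rm}$, Gray's expansion [12] of the ratio of the two volumes is

$$
1-\frac{|\mathrm{Rm}|^2r^4}{120(d+2)(d+4)}+O(r^6).
$$

This gives $z_2=-|\mathrm{Rm}|^2/120$. If $M$ is flat, the ratio equals one for small $r$, so $m=\infty$. $\square$
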